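# Rigidity of Connective-Preserving Encodings into Fractional Permissions

Claude

*Autonomous unpublished manuscript*

## Abstract

Translational separation logic verifiers encode the resources of a front-end language in the state model of an intermediate verification language (IVL), typically a heap with real-valued fractional permissions. Ling, Dardinier, Arlt, and Müller gave sufficient conditions for such an encoding to be sound. They also showed that two standard encodings fail once magic wands are handed to the IVL. Their work leaves open whether better encodings exist.

We study this question for *structural* translations, which keep every connective and replace atomic assertions by arbitrary IVL assertions. The setting is affine separation logic over positive partial commutative monoids, with wands, recursive predicates, and quantifiers over states and sets of states. Soundness means that entailments valid in the IVL are valid in the front-end.

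We show that a structural translation is sound exactly when one fixed method fails to verify. Our main theorem concerns memory cells with at least two values and an arbitrary permission model, for finite IVL heaps. Such a cell has a sound translation only if it is isomorphic to a cell with real fractional permissions. Up to a read-only context, the translation must then use a single IVL location and leave permission amounts unchanged.

Even with infinite IVL heaps, no countable state model containing two states without a common extension has a sound structural translation. This excludes data cells with binary, counting, rational, tree-share, or duplicable permissions. Finally, for finite heaps over infinitely many locations, the countable cancellative models that have a sound structural translation are exactly the finitely supported products of counters.

## 1 Introduction

A translational verifier consists of a front-end, which rewrites a program and its specification into an IVL, and a shared back-end, which checks the result. IVLs for separation logic (SL) have a built-in notion of state. Viper [3], VeriFast [4], and Raven [5] all model program memory with fractional permissions [6]. Front-end logics often use other resources, such as binary permissions, counting permissions [7], or duplicable access to immutable data. Each such front-end therefore needs a *state encoding*.

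The economical way to translate assertions is to encode the atomic ones and leave every connective to the back-end. We call such a translation *structural*. This paper studies when a structural translation can be sound.

### 1.1 Challenge: Connectives That See Spurious States

A magic wand quantifies over all IVL states, including those that represent no front-end state. Fig. 1 shows the effect for a front-end with binary permissions.

```
X ≜ x.f ↦ 0      Y ≜ x.f ↦ 1      T ≜ (X ∧ Y) −∗ false

method m(x: Ref)
  requires X ∗ T ∗ T
  ensures  (Y −∗ false) ∗ (Y −∗ false)
{ skip }
```

*Fig. 1. An incorrect method whose structural translation is correct under every encoding of X and Y.*

In the front-end, T is equivalent to true, so the precondition is satisfiable. The assertion Y −∗ false expresses ownership of `x.f`, so the postcondition is unsatisfiable. Nevertheless, the translated method is correct in the IVL.

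One might try to repair the encoding with ghost fields, other permission amounts, or a relation in place of an encoding function. No such repair works (§2.1). The challenge is to determine which front-ends can be encoded at all, without any assumption on what an encoding looks like.

### 1.2 State of the Art

Dardinier et al. [2] prove front-ends sound when they share the IVL's state model. Ling et al. [1] allow different state models. They require a homomorphic encoding and *backward satisfiable* assertions.

Backward satisfiability is preserved by separating conjunction, disjunction, existential quantification, and inductive predicates. Wands, universal quantifiers, and iterated separating conjunctions can destroy it. Ling et al. give counterexamples with wands for the standard binary-to-fractional and rational-to-real encodings, and prove one restricted fragment of wands sound. They note that all connectives are safe under the identity encoding [1, §2.5].

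Their counterexamples concern particular encodings. To our knowledge, no earlier result excludes all encodings of a front-end or classifies the sound ones.

### 1.3 This Work

We prove a converse to the observation about the identity encoding. Our contributions are the following.

1. **A complete test (§3).** A structural translation is sound if and only if one method, independent of the encoding, fails to verify. Every sound translation is also complete once a duplicable assertion is inhaled.
2. **Rigidity (§4).** For finite IVL heaps, we determine all sound translations of all memory cells with at least two values. The cell must be a real fractional cell. Up to a read-only context, it must be stored in one IVL location with unchanged amounts. The same holds for infinite heaps if the cell's encoding uses finitely many locations.
3. **Countable models (§5).** A countable model with two states that have no common extension has no sound translation, for finite or infinite heaps. For finite heaps over infinitely many locations, a countable cancellative model has one exactly when it is a product of counters.
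4. **Applications (§6).** We settle the standard permission models and give a sound one-field encoding of tokens.

***Scope.*** We work with affine SL, with positive state models, and with the semantics of the IVL rather than a particular back-end algorithm. Soundness refers to entailments. The negative results need a language that can express the test of §3.2, which quantifies over states and sets of states. They do not cover smaller fragments or translations that rewrite connectives. The proofs are not mechanized.

## 2 Overview: Laws, Pivots, and Tokens

### 2.1 Unsoundness for Every Encoding

Let X and Y in Fig. 1 be any upward-closed sets of IVL states. A state satisfying the precondition has the form x + t₁ + t₂, with x ∈ X and t₁, t₂ ∈ T. Split it into x/2 + t₁ and x/2 + t₂.

Suppose that some y ∈ Y is compatible with x/2 + tᵢ. Then x and y store the same values wherever both are defined. Their pointwise maximum therefore exists, satisfies X ∧ Y, and is compatible with tᵢ. This contradicts tᵢ ∈ T. Hence both halves satisfy Y −∗ false.

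### 2.2 Laws as Resources

The example uses a true front-end fact, T, as a resource. If an encoding violates the fact, then inhaling T removes the offending IVL states. We can do the same with the entire composition table of the front-end. This lets us reason about an arbitrary encoding as if it obeyed the front-end's laws, at the price of one extra resource per reasoning step.

### 2.3 Pivotal Locations

Think of IVL locations as voters whose values determine the value of a front-end cell. States that represent different values must disagree somewhere. Changing one location at a time exposes a pivotal location, as in proofs of Arrow's theorem [10]. We show that this location is a dictator: it alone determines both the value and the permission amount.

### 2.4 Tokens

A resource without data escapes this argument. Encoding an exclusive token as a full permission is unsound, since each half of that permission refutes the existence of a second token. Encoding it as a *half* permission turns out to be sound (§6.2).

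## 3 A Complete Test for Soundness

### 3.1 Preliminaries

***State models.*** A *state model* is a partial commutative monoid (M, +, 0) that is *positive*: a + b = 0 implies a = 0. Two states are *compatible* if their sum is defined. We write a ≤ b if b = a + r for some r, and then call a a *substate* of b and b an *extension* of a. Two states *conflict* if they have no common extension.

An *up-set* is a set closed under extension. Examples are ↑a = {b | a ≤ b} and N = M ∖ {0}. For up-sets S and T, define the up-sets

- S ∗ T = {a + b | a ∈ S and b ∈ T are compatible},
- S −∗ T = {a | a + b ∈ T for all b ∈ S compatible with a},
- S^⊥ = S −∗ ∅.

We have S ∗ T ⊆ S ∩ T, and R ∗ S ⊆ T iff R ⊆ S −∗ T. An up-set S is *duplicable* if S ⊆ S ∗ S. We write !S for the largest duplicable up-set contained in S.

***IVL states.*** Fix a set L of locations and a non-empty set Val of values. An IVL state x is a partial map from L to (0,1] × Val, with real amounts. We write x(ℓ) for the amount at ℓ, which is 0 outside dom x. Two states *agree* if they have the same values on their common domain. Their sum is defined if they agree and their amounts add up to at most 1 everywhere.

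The IVL state model V consists either of all such states or of those with finite domain. In the second case we say that *heaps are finite*. The first case gives the stable states of the Viper model in [1, §4.1]. Local variables play no role and are omitted.

For t ∈ (0,1], the state tx scales all amounts of x by t. For agreeing states, x ⊔ y is their pointwise maximum. If both are compatible with z, then so is x ⊔ y.

***Assertions.*** Front-end assertions are given by

A ::= own(a) | A ∗ A | A −∗ A | ∃i ∈ I. Aᵢ | ∀i ∈ I. Aᵢ,

where a ∈ M and I is any set. The meaning |A| is an up-set of M. Here |own(a)| = ↑a, and the quantifiers denote unions and intersections. For a heap cell, own(a) is a points-to assertion. We write A ⊨ B for |A| ⊆ |B|.

Quantifiers subsume true, false, ∧, ∨, and pure side conditions. Fixed points, including !A = νZ. A ∧ (Z ∗ Z), abbreviate their unrollings along an ordinal large enough for both M and V. We write own(S) for ∃a ∈ S. own(a) and A^⊥ for A −∗ false. We read own(a + b) as false if the sum is undefined.

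**Definition 1 (Structural translation).** A *structural translation* of M assigns an arbitrary up-set τ(a) ⊆ V to each a ∈ M, with τ(0) = V. The IVL meaning ⟦A⟧ interprets own(a) as τ(a) and every connective in V, keeping the index sets. We write τ(S) for ⟦own(S)⟧.

The translation is *sound* if ⟦A⟧ ⊆ ⟦B⟧ implies A ⊨ B for all A and B. It is *complete* if the converse holds.

A method with precondition A, postcondition B, and an empty body becomes `inhale A; exhale B`. This is correct exactly when ⟦A⟧ ⊆ ⟦B⟧, so every sound verifier needs soundness in our sense.

### 3.2 The Test

For S ⊆ M, let ub(S) be the set of common extensions of S. Let H be the conjunction of four laws, where T ranges over up-sets:

- **(H1)** ∀a, b. (own(a) ∗ own(b)) −∗ own(a + b)
- **(H2)** ∀a, b. own(a + b) −∗ (own(a) ∗ own(b))
- **(H3)** ∀S. (∀a ∈ S. own(a)) −∗ own(ub(S))
- **(H4)** ∀b, T. (own(b) −∗ own(T)) −∗ own(↑b −∗ T)

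Every front-end state satisfies H, and hence !H. The following method is therefore incorrect, as the state 0 shows.

```
method test()
  requires !H
  ensures  own(N)
{ skip }
```

Fix a translation τ and let **E = ⟦!H⟧**. Adding a member of E to a state that satisfies the left side of a law gives a state that satisfies its right side. Since E = E ∗ E, each member of E splits into any positive finite number of members of E. It also lies above a sum of countably many.

For up-sets of V, write X ≲ Y if X ∗ E ⊆ Y. Write X ≈ Y if this holds in both directions.

**Lemma 1 (Normal form).** *⟦A⟧ ≈ τ(|A|) for every assertion A.*

*Proof.* The relation ≲ contains inclusion, and it is transitive because E = E ∗ E. It is preserved by unions, intersections, and ∗. If X′ ≲ X and Y ≲ Y′, then

(X −∗ Y) ∗ E ∗ X′ = (X −∗ Y) ∗ (X′ ∗ E) ∗ E ⊆ Y ∗ E ⊆ Y′,

so (X −∗ Y) ≲ (X′ −∗ Y′). By induction, it suffices to treat atoms and to show that τ commutes with each connective up to ≈.

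- *Atoms.* τ(a) ⊆ τ(↑a), and τ(↑a) ≲ τ(a) by (H2).
- *Separating conjunction.* τ(S) ∗ τ(T) ≈ τ(S ∗ T) by (H1) and (H2).
- *Unions.* These are preserved exactly.
- *Intersections.* Clearly τ(⋂Sᵢ) ⊆ ⋂τ(Sᵢ). Conversely, if x ∈ τ(aᵢ) with aᵢ ∈ Sᵢ for each i, apply (H3) to the set of the aᵢ. Its common extensions lie in ⋂Sᵢ.
- *Wands.* From τ(S −∗ T) ∗ τ(S) ≲ τ(T) we get τ(S −∗ T) ≲ τ(S) −∗ τ(T). Conversely, τ(S) −∗ τ(T) is the intersection of the sets τ(b) −∗ τ(T) for b ∈ S. By (H4) and the previous case, this intersection is ≲ τ(S −∗ T). ∎

**Theorem 1 (Soundness test).** *For a structural translation τ, the following are equivalent.*

1. *τ is sound.*
2. *The translation of `test` is incorrect, that is, E ⊈ τ(N).*
3. *For all A and B, we have A ⊨ B iff ⟦A⟧ ≲ ⟦B⟧.*

*Proof.* The implications (1) ⇒ (2) and (3) ⇒ (1) are immediate. Assume (2). If A ⊨ B, then ⟦A⟧ ≲ ⟦B⟧ by Lemma 1.

Conversely, ⟦A⟧ ≲ ⟦B⟧ gives E ⊆ ⟦A −∗ B⟧. By Lemma 1, E = E ∗ E ⊆ τ(|A −∗ B|). By (2), |A −∗ B| is not contained in N. So it contains 0, which means A ⊨ B. ∎

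The proof uses no property of fractional permissions, so the test works for any IVL state model.

### 3.3 Consequences of the Test

A sound translation lets us map any up-set X of V back to the front-end. Let α(X) be the intersection of all up-sets S with X ≲ τ(S).

**Lemma 2 (Backward translation).** *Let τ be sound. Then α is monotone, and:*

- *(a) α(X) ⊆ |A| iff X ≲ ⟦A⟧. In particular, α(X) is empty iff X ∗ E is empty.*
- *(b) α(X ∗ Y) ⊆ α(X) ∗ α(Y). In particular, α preserves duplicability.*
- *(c) α(⟦A⟧) = |A| and α(X ∗ ⟦A⟧) = α(X) ∗ |A|.*

*Proof.* Monotonicity is clear. The intersection case of Lemma 1 gives X ≲ τ(α(X)), and (a) follows. Part (b) holds because X ∗ Y ≲ τ(α(X)) ∗ τ(α(Y)) ≲ τ(α(X) ∗ α(Y)).

Every up-set has the form |B|. So the first equation in (c) follows from (a) and Theorem 1. For the second, each side is contained in |B| exactly when X ≲ ⟦A −∗ B⟧. ∎

By (c), inhale and exhale steps with arbitrary monotone IVL frames become valid front-end steps. Backward satisfiability serves this purpose in [1, Lemma 2].

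We did not assume a state encoding, but soundness supplies an IVL representative for each front-end state.

**Lemma 3 (Representatives).** *Let τ be sound. There is e ∈ E ∖ τ(N) such that every a ∈ M has a state x_a ∈ τ(a), compatible with e, for which*

*x_a + e ∈ ⟦A⟧ implies a ∈ |A|, for all A.*

*Any member of E below e has the same property.*

*Proof.* Choose a member of E ∖ τ(N) and split it as e + e₁ + e₂, with all parts in E. Given a, let S = {d | d ≰ a} and B = own(a) −∗ own(S).

The state 0 does not satisfy B, so |B| ⊆ N. By Lemma 1, e + e₁ ∉ ⟦B⟧. Hence there is x_a ∈ τ(a) such that x_a + e + e₁ is defined and lies outside τ(S).

If x_a + e ∈ ⟦A⟧, then Lemma 1 gives x_a + e + e₁ ∈ τ(d) for some d ∈ |A|. So d ≤ a, and a ∈ |A|. The last claim follows from upward closure. ∎

**Lemma 4 (Scaling).** *Let x have finite domain and lie in the k-fold product X ∗ ⋯ ∗ X for every k ≥ 1. Then εx ∈ X for all ε ∈ (0,1]. In particular, E is closed under scaling when heaps are finite.*

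*Proof.* Assume x is non-empty and split it into k members of X. One part has at most 1/k of the total amount of x. For large k, this is less than every positive amount in εx, so that part lies below εx. ∎

***Syntax of the test.*** The assertion H is one finite formula. For finite heaps, Lemma 4 lets us replace !H by ∀k. Hᵏ, where the k-fold product Hᵏ is an inductive predicate. For arbitrary heaps, we can use the iterated separating conjunction of countably many copies of H. It contains E, and splitting into even and odd copies shows that it is duplicable. Both variants are valid in the front-end. Our negative results thus apply to any language that can express this one method.

Our positive results use the following lemma. Let e have finite domain and all amounts below 1. Call x *admissible* (for e) if x + εe is defined for some ε > 0. Equivalently, x agrees with e and has amounts below 1 on dom e. If e is empty, all states are admissible.

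**Lemma 5 (Decoders).** *Let c map admissible states to M, with c(e) = 0. Suppose that the following hold for all admissible x.*

- *(D0) If x ∈ τ(a), then a ≤ c(x). If a ≤ c(x), then x + εe ∈ τ(a) whenever ε > 0 and the sum is defined.*
- *(D1) If x = y + z, then c(y) + c(z) is defined and is a substate of c(x).*
- *(D2) If a + b ≤ c(x), then x = y + z with a ≤ c(y) and b ≤ c(z).*
- *(D3) If c(x) + b is defined, then some y ∈ τ(b) has x + y admissible and c(x + y) = c(x) + b.*

*Then τ is sound. If e is empty, τ is also complete.*

*Proof.* We show εe ∈ ⟦H⟧ for every ε ∈ (0,1]. Let x satisfy the left side of a law, with x + εe defined. Then x is admissible. We use (D0) in each case.

- (H1) follows from (D1).
- (H2) follows from (D2), by giving half of εe to each part.
- For (H3), c(x) ∈ ub(S).
- For (H4), suppose that c(x) + b is defined, and take y from (D3). Then x + y ∈ τ(T), so c(x) + b ∈ T. Hence c(x) ∈ ↑b −∗ T.

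The upward closure of the states εe is duplicable, so e ∈ E. Also e ∉ τ(N), since c(e) = 0. Theorem 1 gives soundness. If e is empty, then E = V and ≲ is inclusion. ∎

## 4 Rigidity of Memory Cells

The only property of a memory cell that we need is that any non-zero ownership reveals one bit about its contents.

**Definition 2 (Cell).** A state model is a *cell* if N is the disjoint union of two non-empty up-sets K₀ and K₁.

Let P be any non-empty partial commutative semigroup of permissions, and let W be a set of values. The model Cell(P, W) has states {0} ∪ (P × W). Pairs with different values are incompatible, and (p, w) + (q, w) = (p + q, w). This is a cell whenever W has at least two elements. We write Frac(W) for the case where P is the real interval (0,1].

Say that x *reads* e if x agrees with e and has an amount strictly between 0 and 1 at every location of e.

**Theorem 2 (Rigidity).** *Assume that heaps are finite. A structural translation τ of a cell M is sound if and only if there are*

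- *an isomorphism M ≅ Frac(W) for some set W,*
- *an IVL state e and a location ℓ ∉ dom e, and*
- *a surjection g : Val → W,*

*such that, for all (p, w) and all x that read e,*

*x ∈ τ(p, w) iff x(ℓ) ≥ p and g maps the value of x at ℓ to w.*

*If τ is sound and complete, e can be taken to be empty.*

The context e allows, for instance, reaching ℓ through a read-only pointer.

*Proof.* For sufficiency, halve e. Let c(x) = (x(ℓ), g(v)) if x stores v at ℓ, and let c(x) = 0 if ℓ ∉ dom x. For admissible x and small ε, the state x + εe reads e and has the same image under c. This gives (D0). Conditions (D1) and (D2) are addition and splitting of the amount at ℓ. For (D3), add the required amount at ℓ together with a small multiple of e. If ℓ ∉ dom x, surjectivity of g provides a value. Lemma 5 applies.

For necessity, let τ be sound and take e from Lemma 3. By Lemma 4, we may halve e so that its amounts are below 1, and εe ∈ E for all ε ∈ (0,1]. If τ is complete, then E = V and we take e empty.

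***Forcing.*** An admissible state x *forces* A, written x ⊩ A, if x + εe ∈ ⟦A⟧ for every ε ∈ (0,1] for which the sum is defined. By upward closure, it suffices to check arbitrarily small ε. We abbreviate own(a) and own(S) to a and S. The following rules come from the definition and Theorem 1(3).

- **(F1)** Forcing is preserved by admissible extension and by front-end entailment. Admissible members of ⟦A⟧ force A, and no state forces false. A state forces a conjunction if it forces every conjunct. If it forces A ∨ B, it forces A or B.
- **(F2)** If x ⊩ A, y ⊩ B, and x + y is admissible, then x + y ⊩ A ∗ B.
- **(F3)** If an admissible x does not force A^⊥, then some y ⊩ A has x + y admissible.
- **(F4)** Let ε be small. If x ⊩ S, then x + εe is admissible and lies in τ(a) for some a ∈ S. If x ⊩ a + b, then x + εe splits into admissible members of τ(a) and τ(b).
- **(F5)** If x ⊩ A and y ⊩ B agree, then A ∧ B is satisfiable in M, because x ⊔ y forces it.

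If A is satisfiable, then A^⊥ ⊨ own(N). So (F3) gives:

**(F6)** An admissible state that does not force N is compatible with a state forcing A, for each satisfiable A.

The empty state does not force N, since e ∉ τ(N). Hence every satisfiable assertion is forced by some state.

***Step 1: one location is pivotal.*** Let L′ = L ∖ dom e. Admissible states can disagree only on L′. For a finite partial map σ from L′ to Val, let [σ] be the state with these values and full permissions. We claim:

(†) If y ⊩ N and dom σ ⊇ dom y ∩ L′, then [σ] ⊩ N.

Indeed, y forces some Kᵢ. If [σ] did not force N, then by (F6) it would be compatible with a state z forcing the other class. This z avoids dom σ and so agrees with y, contradicting (F5).

Choose x₀ ⊩ K₀ and x₁ ⊩ K₁, and let D = (dom x₀ ∪ dom x₁) ∩ L′. By (†), every [σ] with domain D forces exactly one of K₀ and K₁. By (F5), it forces Kᵢ if it agrees with xᵢ.

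Pass from a map agreeing with x₀ to one agreeing with x₁, changing one value at a time. This yields σ₀ and σ₁ that differ at a single location ℓ, with [σ₀] ⊩ K₀ and [σ₁] ⊩ K₁.

**(P1)** Every state forcing N has ℓ in its domain.

Suppose that y is a counterexample. Choose ρ with domain dom y ∩ L′ that agrees with σ₀. Then [ρ] agrees with both [σ₀] and [σ₁], so by (F5) it forces neither class. This contradicts (†).

Write ⟨p, v⟩ for the state holding only amount p and value v at ℓ. It is empty if p = 0.

**(P2)** ⟨p, v⟩ ⊩ N for all p > 0 and all v.

Otherwise, by (F6), ⟨p, v⟩ is compatible with some y₀ ⊩ K₀ and some y₁ ⊩ K₁. By (P1), both have ℓ in their domain. This is impossible for p = 1, so ⟨1, v⟩ forces one of the two classes. For p < 1, both y₀ and y₁ agree with ⟨1, v⟩, contradicting (F5).

***Step 2: values.*** Let W = N ∩ N^⊥. Each member of W is its own only extension. The state ⟨1, v⟩ forces N by (P2), and it forces N^⊥ by (P1) and (F3).

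By (F4), for each small ε the state ⟨1, v⟩ + εe lies in τ(u) for some u ∈ W. These states all agree, so by (F5) the element u does not depend on ε. Call it g(v). Then ⟨1, v⟩ ⊩ g(v).

Call an admissible state a *v-state* if it agrees with ⟨1, v⟩.

**(P3)** If a v-state forces a, then a ≤ g(v).

**(P4)** Every state forcing some u ∈ W has amount 1 at ℓ.

Here (P3) follows from (F5). If (P4) failed, we could add a positive amount at ℓ. By (P2) and (F2), the sum would force the unsatisfiable assertion own(u) ∗ own(N).

***Step 3: amounts.*** Fix v and let u = g(v). For each a ≤ u, we find π(a) ∈ [0,1] such that

(‡) a v-state x forces a iff x(ℓ) ≥ π(a).

Write u = a + b. For ε ≤ 1/2, split ⟨1, v⟩ + εe into y_ε ∈ τ(a) and z_ε ∈ τ(b). Let x be a v-state forcing a, with x + εe admissible. If x(ℓ) < y_ε(ℓ), then x + z_ε is admissible, forces u, and has amount below 1 at ℓ. This contradicts (P4), so y_ε(ℓ) ≤ x(ℓ).

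Taking x = y_δ for δ ≤ 1/2 shows that y_ε(ℓ) does not depend on ε. Call this number π(a). Every v-state forcing a has amount at least π(a), since we may choose ε small. Conversely, ⟨π(a), v⟩ + εe extends y_ε for all ε ≤ 1/2, so ⟨π(a), v⟩ ⊩ a. This proves (‡). By (P1), π(a) = 0 only for a = 0.

**(P5)** For a, b ≤ u, the sum a + b is defined and below u iff π(a) + π(b) ≤ 1. In that case, π(a + b) = π(a) + π(b).

If a + b ≤ u, apply (F4) to ⟨π(a + b), v⟩. With (‡), this gives π(a) + π(b) ≤ π(a + b). If π(a) + π(b) ≤ 1, then ⟨π(a) + π(b), v⟩ forces own(a) ∗ own(b). So a + b is defined and forced, and (P3) and (‡) give the remaining claims.

We now show that π is a bijection onto [0,1]. Fix p ∈ [0,1] and let S = {a ≤ u | π(a) ≤ p}. The state ⟨p, v⟩ forces every member of S, so it forces ub(S). By (F4), some ⟨p, v⟩ + εe forces a common extension d of S. By (P3) and (‡), d ∈ S.

Suppose that π(d) < p. Apply (P2), (F4), (P3), and (‡) to ⟨p − π(d), v⟩. We obtain r ≤ u with 0 < π(r) ≤ p − π(d). By (P5), d + r lies in S and has a larger π-value than d. This contradicts d + r ≤ d, so π(d) = p.

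If also π(a) = p, then d = a + r with π(r) = 0, so a = d. Thus π is an isomorphism from the substates of u to ([0,1], +). It depends only on u, because the identity is the only automorphism of ([0,1], +).

***Step 4: assembling the cell.*** Let 0 ≠ a ≤ g(v), and let a + b be defined. We show a + b ≤ g(v). Put x = ⟨π(a), v⟩.

Suppose that x forces own(b)^⊥. By (F4), some x + εe forces a state d incompatible with b. By (P3) and (‡), d ≤ g(v) and π(d) ≤ π(a). So d ≤ a, which is impossible because a is compatible with b.

By (F3), there is therefore y ⊩ b with x + y admissible. This sum forces a + b, and it is a v-state because π(a) > 0. By (P3), a + b ≤ g(v).

So the sets {a | 0 ≠ a ≤ u}, for u in the image of g, are up-sets. They are pairwise disjoint, since each u is its own only extension. They also cover N: every a ≠ 0 is forced by some state, that state stores some v at ℓ by (P1), and then a ≤ g(v) by (P3). Hence g is onto W, and Step 3 gives M ≅ Frac(W).

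Finally, let x read e. If x ∈ τ(p, w), then x forces (p, w). By (P1), (P3), and (‡), x stores some v with g(v) = w at ℓ, and x(ℓ) ≥ p. Conversely, any such x extends ⟨p, v⟩ + εe for small ε, and that state lies in τ(p, w). ∎

***Finiteness is needed.*** Allow infinite heaps over L = ℕ. Fix a non-principal ultrafilter U and a surjection g : Val → {0,1}. Decode x to its amount function modulo U, paired with the bit that g takes on U-most locations of x. Decode it to 0 if that amount is 0. Let τ(a) = {x | a ≤ c(x)}.

Conditions (D0)–(D3) hold with e empty, by adding and splitting amounts pointwise. So a cell with hyperreal permissions has a sound and complete translation. This parallels the invisible dictators of infinite electorates [11]. The next section shows that infinite heaps do not help countable permission models.

## 5 Countable State Models

### 5.1 Conflicts Are Impossible

We now drop the assumption that M is a cell. Call M *locally countable* if each state has countably many substates. Real permissions can be summed along infinite families, and a sound translation transfers the resulting splits to the front-end.

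**Lemma 6 (Absorption).** *Let M be locally countable and have a sound structural translation. If Z is a duplicable up-set and a ∈ Z, then a + d ≤ a for some d ∈ Z.*

*Proof.* Choose d_s ∈ Z for all binary words s, with a at the empty word and d_s = d_{s0} + d_{s1}. Take e and x_a from Lemma 3. Choose states e_s ∈ E whose total sum is below e.

Starting from x_a at the empty word, (H2) gives y_s ∈ τ(d_s) with y_s + e_s = y_{s0} + y_{s1}. All these sums are defined, because the y_s of length n add up to x_a plus the e_s of smaller length. For any set of words of which none is a prefix of another, the sum of the y_s therefore exists and is below x_a + e.

For an infinite binary sequence β, let

Left(β) = {s0 | s1 is a prefix of β},  Right(β) = {s1 | s0 is a prefix of β}.

Let A_β be the conjunction, over all finite F ⊆ Left(β), of the separating conjunction of the own(d_s) with s ∈ F. Define B_β from Right(β) in the same way. Summing the y_s over these two sets shows x_a + e ∈ ⟦A_β ∗ B_β⟧. By Lemma 3, a = l_β + r_β with l_β ∈ |A_β| and r_β ∈ |B_β|.

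There are uncountably many sequences and only countably many substates of a. So there are β < γ < δ, in lexicographic order, with l_β = l_γ = l_δ. Choose n such that their prefixes β′, γ′, δ′ of length n are distinct.

Among words of length n, l_δ extends the sum of the d_s with s < δ′, and r_β extends the sum of the d_s with s > β′. These two ranges cover all words of length n, and both contain γ′. Hence a + d_{γ′} ≤ l_δ + r_β = a. ∎

**Theorem 3 (No conflicts).** *A locally countable state model with two conflicting states has no sound structural translation, whether or not heaps are finite.*

*Proof.* Suppose that a and b conflict and τ is sound. Take e, x = x_a, and y = x_b from Lemma 3. Let X be the upward closure of

{tx + e′ | t ∈ (0,1], e′ ∈ E, e′ ≤ e}.

The set X is duplicable, since we can halve t and split e′. Moreover, X ⊆ ⟦own(b)^⊥⟧. To see this, suppose that y′ ∈ τ(b) is compatible with tx + e′. Then x ⊔ y′ exists, lies in τ(a) ∩ τ(b), and is compatible with e′. By (H3), a and b have a common extension, a contradiction.

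Split e = e₁ + e₂ within E. Define z to have amount 1 − e₁(ℓ) at each ℓ in dom x ∪ dom y ∪ dom e, and amount 0 elsewhere. It takes its values from x + e where possible and from y otherwise. Then z is compatible with e₁ and extends x + e₂, so z ∈ X.

Every state w compatible with z is compatible with y. Indeed, let ℓ ∈ dom w ∩ dom y. The amounts fit because y(ℓ) ≤ 1 − e(ℓ) ≤ z(ℓ). Also z(ℓ) < 1, so ℓ ∈ dom e, and w, z, e, and y all store the same value there. Since y ∈ τ(b), it follows that z ∈ ⟦(own(b)^⊥)^⊥⟧.

By Lemma 2, Z = α(X) is duplicable and contained in (↑b)^⊥. The set α(↑z) is non-empty, because z is compatible with e₁. Any member of it lies in Z and in ((↑b)^⊥)^⊥, so it is incompatible with every member of Z. This contradicts Lemma 6. ∎

### 5.2 The Cancellative Case

A model is *cancellative* if a + b = a + b′ implies b = b′. A *product of counters* consists of all finitely supported vectors (nᵢ) of natural numbers with nᵢ ≤ kᵢ, under addition. The bounds kᵢ ∈ {1, 2, …, ∞} are fixed.

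**Theorem 4 (Classification).** *Assume that heaps are finite and L is infinite. A countable cancellative state model has a sound structural translation if and only if it is isomorphic to a product of counters. In that case it has one that is also complete.*

*Proof.* ***Sufficiency.*** A *ladder* is an infinite sequence ℓ₀, ℓ₁, … of distinct locations. A state *holds* the ladder if, for some m, it has amount 1 at ℓₘ and a positive amount at every earlier location. Holding is preserved by extension, and it has two further properties.

- Two compatible states cannot both hold a ladder. If their witnesses are m ≤ m′, their amounts at ℓₘ add up to more than 1.
- If x does not hold a ladder, then some state supported on the ladder and compatible with x does. Let ℓₘ be the first location outside the finite set dom x. All earlier amounts of x lie in (0,1). Take the missing amounts there, and amount 1 at ℓₘ.

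Give counter i its own kᵢ ladders, with all ladders disjoint. Let c(x) count, for each i, the ladders that x holds, and let τ(a) = {x | a ≤ c(x)}. Apply Lemma 5 with e empty. Condition (D0) is immediate, and the two properties give (D1) and (D3). For (D2), distribute whole ladders between the two parts.

***Necessity.*** Let τ be sound, and take e and the states x_a from Lemma 3. An *atom* is a non-zero state that is not a sum of two non-zero states.

*Every state is a sum of atoms.* Let a ≠ 0 and w = x_a + e. Suppose that tw ∈ τ(N) for all t ∈ (0,1]. The upward closure X of these states is duplicable. Also X ∗ E ≠ ∅, because w/2 is compatible with e/2 ∈ E. By Lemma 2, α(X) is a non-empty duplicable subset of N. Lemma 6 then gives u + d ≤ u with d ≠ 0, contradicting cancellativity and positivity.

So tw ∉ τ(N) for some t. Since w has finite domain, there is δ > 0 such that every substate of w in τ(N) has total amount at least δ. If a is a sum of k non-zero states, then w splits into k members of τ(N) by Theorem 1(3). Hence k is bounded, and a longest decomposition consists of atoms. Strict chains below a also have bounded length.

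*If an atom p is below b + b′, then it is below b or b′.* Suppose p ≰ b. Choose a minimal common extension d of b and p below b + b′. Write d = b + q = p + q′, where q ≠ 0. It suffices to show q + q′ ≤ d. Cancellation then gives q ≤ p, so q = p. Thus b + p ≤ b + b′, and p ≤ b′.

Let εₙ = 2^(−n−3) and w₀ = x_d. We construct wₙ ∈ τ(d) with wₙ ≤ x_d + 2(ε₀ + ⋯ + εₙ₋₁)e. By Lemma 4, εₙe ∈ E, so (H2) gives two splits

wₙ + εₙe = yₙ + zₙ = y′ₙ + z′ₙ,

with yₙ ∈ τ(b), zₙ ∈ τ(q), y′ₙ ∈ τ(p), and z′ₙ ∈ τ(q′). Put wₙ₊₁ = (yₙ ⊔ y′ₙ) + εₙe, which satisfies the required bound. By (H3), wₙ₊₁ ∈ τ(d′) for some common extension d′ of b and p. Lemma 3 gives d′ ≤ d, so d′ = d by minimality.

All these states lie below x_d + e, so we may treat them as vectors of amounts in finite dimension. Let rₙ be the pointwise minimum of zₙ and z′ₙ. Then wₙ₊₁ = wₙ + 2εₙe − rₙ, and hence

0 ≤ wₙ + εₙe ≤ x_d + e/2 − (r₀ + ⋯ + rₙ₋₁).

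The series of the rₙ therefore converges. In each coordinate, either all terms vanish, or the partial sums become positive while the terms tend to 0. So rₙ ≤ r₀ + ⋯ + rₙ₋₁ for some n. For this n,

zₙ + z′ₙ = (zₙ ⊔ z′ₙ) + rₙ ≤ wₙ + εₙe + rₙ ≤ x_d + e.

By Lemma 3, q + q′ ≤ d, as required.

These two facts and cancellativity make the decomposition into atoms unique. So M is a downward-closed set of finitely supported vectors of natural numbers. By Theorem 3, any two vectors have a common extension, so M is closed under pointwise maximum. Such a set is a product of counters. ∎

## 6 Applications of the Results

A front-end heap is a product of cells, and its encoding usually treats each cell separately. The following lemma reduces this situation to a single cell.

**Lemma 7 (Restriction).** *If τ is a sound translation of M × M′, then a ↦ τ(a, 0) is a sound translation of M. If these sets depend only on the locations in L₀ ⊆ L, then it is also sound as a translation into the states over L₀.*

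*Proof.* The map S ↦ S × M′ commutes with every connective, and it preserves and reflects inclusion. This proves the first claim. For the second, apply the same fact to V, viewed as the product of the states over L₀ and over L ∖ L₀. ∎

Theorem 2 therefore also holds with infinite heaps whenever the cell is encoded in finitely many IVL locations.

### 6.1 Permission Models and Field Layouts

Suppose that a front-end has a factor Cell(P, W), with P countable and at least two values. By Theorem 3 and Lemma 7, it has no sound structural translation. This covers binary permissions, counting permissions [7], rational fractions, tree shares [8], and duplicable permissions to immutable data.

In particular, it covers the stable states of the three front-ends in [1, §4.2–4.4]. Their translations are sound for the fragments treated there, but no change of encoding extends them structurally to the full language. Theorem 3 also excludes countable agreement and authoritative ghost state [9] with at least two possible values.

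Even with real permissions, Theorem 2 restricts the layout in two ways. First, full ownership must be satisfiable with full permission to just one location. This rules out the two-field layout for lazy field creation. Second, every IVL value at that location must decode to a front-end value. This rules out storing natural numbers unchanged in an integer field.

### 6.2 Tokens in One Field

A bounded counter {0, …, k} needs no ladder if soundness alone is required. Fix a location ℓ and let

τ(n) = {x | x(ℓ) ≥ n/(k+1)}.

Let e hold amount 1/(2k+2) at ℓ, and let c(x) = ⌊(k+1)·x(ℓ)⌋. Admissible states have x(ℓ) < 1, so c(x) ≤ k. Conditions (D0)–(D2) are immediate. For (D3), c(x) + b ≤ k implies x(ℓ) + b/(k+1) < 1, so we can add exactly b/(k+1).

By Lemma 5, this translation is sound for finite or infinite heaps. For k = 1, it represents an exclusive token by half a permission.

## 7 Related Work

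The closest work is that of Ling et al. [1], which builds on Dardinier et al. [2] and identified wands as a source of unsound state encodings. Their framework also handles statements, concurrency, and implicit dynamic frames, which we do not. For assertions, we give an exact criterion in place of sufficient conditions, and our impossibility results range over all encodings.

Loitzl et al. [12] meet a related limitation in multi-language program logics: their embedding of one logic into another commutes with wands and universal quantifiers in only one direction. Sound automation of wands within a fixed state model [13] is a separate issue, since our counterexamples are semantically correct IVL programs. Raven's user-defined ghost resources [5] and Gillian's parametric state model [14] let users change the IVL's resources. Our results identify a capability that a fixed fractional heap cannot provide through structural translation.

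Several ideas in our proofs have precedents. The test is a characteristic formula in the style of Jankov [15]. Reasoning modulo E follows the correspondence between filters and congruences in residuated lattices [16]. Decoders are a variant of the bounded morphisms used for bunched logics [17, 18]. Step 1 of Theorem 2 adapts the pivotal-voter argument [10], and the ultrafilter example follows Kirman and Sondermann [11].

## 8 Conclusion and Future Work

We gave an exact soundness test for structural translations and used it to determine which front-ends can reuse all connectives of a fractional-permission IVL. With finite IVL heaps, a memory cell can do so only if it is already a real fractional cell. Given infinitely many locations, a countable cancellative model can do so exactly when it is a product of counters. Other front-ends in these classes must restrict their assertions, rewrite some connectives, or use an IVL with different resources.

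Two questions remain. The first is whether, for finite heaps, every state model with a sound structural translation is the product of a real fractional heap and a model without conflicts. The second is which front-ends become encodable when the language has wands but neither conjunction nor universal quantification.
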